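# The Memory Cost of Robust Interpolation: One-Pass Supervised Clustering in the Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker, Ndaoud and Shen showed that, for strong enough signals not aligned with the corruption, minimum-norm interpolation keeps the minimax rate of a Gaussian mixture in $\mathbb R^p$ when the covariance of the $n$ training points is corrupted in rank $r\le n/4$. Averaging breaks down, but it stores one vector instead of $n$. We prove that this extra memory cannot be avoided in one pass. Let the corruption have unknown eigenvectors, norm at most $M$, and rank $r$ between a large constant and a small fraction of $p$. Up to an exponentially small term, a one-pass classifier with $S$ bits then has an effective sample size of order at most $e^{(1+\varepsilon)n/r}(p/M+S/p)$. For $r=n/4$ and $M\gg p/n\gg1$, attaining the clean minimax rate at all signal strengths therefore takes $\Omega(np)$ bits.

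For $r\le n/4$ proportional to $n$, $M\ge p^2/S$ and memory above order $p+n^2$ words, the critical signal strength is $\Delta^4\approx p/n+p^2/S$, up to a logarithmic factor. For $n\gg r$ and moderate signals nearly orthogonal to the corruption, the exponent $n/r$ is exact. A Kaczmarz iteration with $O(p+r^2)$ words attains it for the term $p/M$. In ultra-high dimension and above order $p\sqrt r$ words, an exterior algebra construction attains it for the term $S/p$.

## 1. Introduction

Interpolating classifiers can generalize in high dimensions, and Minsker, Ndaoud and Shen [14] found that they can also be robust. In their model an adversary adds low-rank noise of arbitrary magnitude to the training sample. The averaging classifier, which is minimax optimal on clean data, then fails, while the interpolating classifier keeps the clean rate.

That rate cannot be improved, but one may hope to reach it more cheaply. Averaging forgets each observation after reading it, whereas interpolation keeps the whole sample. We ask how much of this memory is needed for robustness.

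### 1.1. Statement of the problem

The training sample and the test point are

$$\tilde Y_i=\eta_i\theta+W_i+O^{1/2}\epsilon_i\quad(i\le n),\qquad Y_{n+1}=\eta_{n+1}\theta+W_{n+1}.\tag{1}$$

The labels $\eta_i$ are Rademacher, the vectors $W_i,\epsilon_i$ are standard Gaussian in $\mathbb R^p$, and all are independent. The risk $\mathcal R(\hat\eta)$ is the conditional probability of misclassifying $Y_{n+1}$. The pair $(\theta,O)$ ranges over the set $\Theta$ defined by

$$\Delta\le\|\theta\|\le2\Delta,\quad O\succeq0,\quad \operatorname{rank}O\le r,\quad\|O\|_\infty\le M,\quad\|\pi\theta\|^2\le\gamma\|\theta\|^2,$$

where $\pi$ projects onto the range of $O$. The alignment condition of [14] is $\gamma=1/5$. In the overparametrized regime, with $r\le n/4$ and $\Delta^2\ge p/n$, Theorem 5.1 of [14] bounds the expected risk of interpolation, for every $M$, by

$$C\exp\left(-c\,\frac{\Delta^4}{\Delta^2+p/n}\right)+Ce^{-cn}.\tag{2}$$

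That theorem is written for diagonal $O$. It covers all of $\Theta$ because interpolation commutes with rotations. Our lower bound does need the eigenvectors of $O$ to be unknown.

A *one-pass classifier with $S$ bits* starts from a fixed state $Z_0$ and computes

$$Z_i=f_i(Z_{i-1},\tilde Y_i,\eta_i,\omega)\in\{0,1\}^S,\qquad\hat\eta=f_{n+1}(Z_n,Y_{n+1},\omega)\in\{-1,1\}.$$

The $f_i$ are arbitrary measurable maps and may depend on the parameters defining $\Theta$. The independent random seed $\omega$ is not charged to memory. This is the computational model of [6]. We study

$$\Psi(S):=\inf_{\hat\eta}\ \sup_{(\theta,O)\in\Theta}\mathbf E\,\mathcal R(\hat\eta),$$

where the infimum is over such classifiers.

### 1.2. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $s_{\min}$ denote the spectral norm, the Frobenius norm and the least singular value. The vector of ones is $\mathbf 1$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Phi^c=1-\Phi$. Constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line. In asymptotic statements all parameters may depend on $n\to\infty$, and $a\ll b$ means $a/b\to0$. A *word* consists of $L$ bits, where

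$$L:=\log\big(n\,(2+(M+\Delta^2)/p)\big).$$

### 1.3. Related work

The clean isotropic rate is due to Ndaoud [15]. Interpolation and ridge classifiers for anisotropic mixtures are analyzed in [3, 14, 19], and [11] gives lower bounds under unknown covariance. None of these works restricts memory. The closest memory lower bounds that we know of are the following.

| Reference | Task | Lower bound |
|---|---|---|
| Dagan, Kur and Shamir [6] | null vector or separator of a given sample in $\mathbb R^d$ | $\Omega(d^2)$ bits |
| Sharan, Sidford and Valiant [17] | nearly noiseless regression in $\mathbb R^d$ to accuracy $\epsilon$ | $\Omega(d\log\log(1/\epsilon))$ samples with $o(d^2)$ bits |
| OpenAI [16] | noiseless regression | $\Omega(d\log(1/\epsilon))$ samples with $O(d^2)$ bits |
| Brown, Bun and Smith [2] | discrete data with many subpopulations | nearly the whole sample, at minimal sample size |

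Memory tradeoffs are also known for streaming mean estimation [21] and for mean testing under total variation contamination [13].

In model (1), the linear system that interpolation implicitly solves has dimension $r$. Quadratic bounds for it would stop at $r^2$ bits, which can be less than one observation. Our bound reaches $rp$ bits however large $p$ is, and identifies the leading constant in the number of samples.

We borrow several ideas. Barnes, Han and Özgür [1] bound the Fisher information of a quantized Gaussian vector, which is our Lemma 2. Applied only to the final state, their bound gives an effective sample size $O(nS/p)$ and says nothing once $S\ge p$. We gain a factor of order $n$ when $r=n/4$. The Lipschitz property in Lemma 3 is familiar from randomized smoothing [5]. The upper bounds use random projections as in [6], negative ridge corrections [4, 19], the randomized Kaczmarz method [18] and dithering [9]. The exterior algebra construction is inspired by coded caching [12] and determinant codes [8].

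### 1.4. Contribution

- We prove a lower bound for all one-pass classifiers. For $r=n/4$, $M\gg p/n$ and moderate signals, it shows that (2) requires $\Omega(np)$ bits.
- For $r\le n/4$ proportional to $n$ and memory above order $p+n^2$ words, we find the signal strength needed for consistency, up to the factor $L$, whenever $M\ge p^2/S$ or $M\le n^2$.
- For $n\gg r$ and moderate signals nearly orthogonal to the corruption, we obtain a sharp threshold for the sample size in two regimes. Each term of the lower bound is attained in one of them.

## 2. Minimax clustering: the one-pass case

Our main result says that limited memory acts like a smaller sample.

**Theorem 2.1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $r\ge C_\varepsilon$, $8r/p\le\gamma\le1$, $\Delta,M>0$ and $n,S\ge1$. Set*

$$N:=\min\left\{n,\ e^{(1+\varepsilon)n/r}\left(\frac pM+\frac Sp\right)\right\}.$$

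*Then*

$$\Psi(S)\ge\Phi^c\left(\frac{C_\varepsilon\Delta^2}{\sqrt{\Delta^2+p/N}}\right)-4e^{-c\gamma p}.$$

When $r$ is proportional to $n$, the exponential factor is a constant. The term $p/M$ is then what averaging retains, and $S/p$ is the number of observations that fit in memory at one bit per entry. All other observations are, in effect, lost.

**Corollary 2.1.** *Let $r=\lfloor n/4\rfloor$, $\gamma=1/5$, $M\gg p/n$ and $\sqrt{p/n}\ll\Delta^2\le\min(p/n,\sqrt p)$. If $\Psi(S)$ is bounded by (2) with any fixed constants, then $S=\Omega(np)$.*

This includes the case $\Delta^2=p/n$, $n\ll p\le n^2$ of [14, Theorem 5.1]. The theorem also extends [14, Proposition 5.1], where averaging and linear discriminant analysis fail for $r=n/4$, $M=n$ and $\Delta^2\le\sqrt n$. For these parameters, $p\ge10n$ and $n$ large, every one-pass classifier with $S\le p^2/n$ fails with constant probability somewhere on $\Theta$.

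The proof linearizes an arbitrary classifier. Through the Gaussian score, we attach to it a weight $a_i$ for each observation. If $g_i\in\mathbb R^r$ is the latent corruption of observation $i$, the path $\xi_t=\sum_{i\le t}a_ig_i$ must end near the origin. The weights may depend on the future, but limited memory forces $\xi_t$ to lie near a low-dimensional subspace determined by the past. Fresh observations are almost orthogonal to this subspace, so they can shrink $\|\xi_t\|^2$ only by a factor of about $1-1/r$ per step. Hence the path was never far from the origin, and the weights are small.

## 3. Averaging vs interpolation under a memory budget

We now show that Theorem 2.1 is nearly attained when $r$ is proportional to $n$. Let $R$ be a uniformly random $q\times p$ matrix with orthonormal rows. We store the matrix $V$ with columns $\eta_iR\tilde Y_i$, rounded with step $h=e^{-10L}$ as in Lemma 5. With $\sigma^2=1+h^2/12$, define

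$$\hat a\in\arg\min\left\{\|Va\|^2-\sigma^2q\|a\|^2:\ \mathbf 1^\top a=1,\ \|a\|^2\le2/n\right\},\qquad\hat\eta_q(y)=\operatorname{sign}\langle V\hat a,Ry\rangle.$$

Without the negative term and the norm constraint, $V\hat a$ would have the direction of the minimum-norm interpolator of the stored data [19, Section 2].

**Theorem 3.1.** *Let $r\le n/4$, $\gamma\le1/5$ and $Cn\le q\le p$.*

*(i) The classifier $\hat\eta_q$ can be run with $CnqL$ bits, and its expected risk on $\Theta$ is at most*

$$C\exp\left(-c\,\frac qp\cdot\frac{\Delta^4}{\Delta^2+p/n}\right)+Ce^{-cn}.$$

*(ii) Averaging can be run with $CpL$ bits, and its expected risk on $\Theta$ is at most*

$$\exp\left(-\frac{c\Delta^4}{\Delta^2+M+p/n}\right)+\exp\left(-\frac{cn\Delta^2}{1+M}\right)+Ce^{-cn}.$$

For $q=p$, part (i) gives (2) without the restriction $\Delta^2\ge p/n$. Thus Corollary 2.1 is sharp up to the factor $L$.

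**Corollary 3.1.** *Let $r\le n/4$, $r=\Omega(n)$, $\gamma=1/5$, $p\ge Cn$ and $S\ge C(p+n^2)L$. Then $\Psi(S)\to0$*

$$\text{only if}\quad\Delta^4\gg\frac pn+\min\left(M,\frac{p^2}S\right),\qquad\text{and if}\quad\Delta^4\gg\frac pn+\min\left(M+\frac{M^2}{n^2},\frac{Lp^2}S\right).$$

The two conditions agree up to $L$ unless $n^2<M<p^2/S$. Outside that range, no one-pass method does substantially better than averaging or interpolating on as many random features as fit in memory.

## 4. Trading observations for memory

We next show that the factor $e^{n/r}$ in Theorem 2.1 is attained. Throughout this section we assume

$$1\ll r\ll n,\qquad\sqrt{p/r}\ll\Delta^2\le p/n,\qquad8r/p\le\gamma\le\Delta^{-2}.\tag{3}$$

These conditions imply $p\gg n$ and $\Delta\to\infty$. The alignment condition is stronger than in Section 3, but a signal with uniformly random direction satisfies it with high probability.

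**Theorem 4.1.** *Assume (3) and fix $\varepsilon\in(0,1)$. Then $\Psi(S)\to0$ in each of the following cases.*

*(i) $S\ge C(p+r^2)L$ and $\Delta^4e^{(1-\varepsilon)n/r}\ge M$.*

*(ii) For some integer $1\le k\le\sqrt r$, we have $p\ge(4r)^k$, $S\ge CLpr/k$ and $\Delta^4e^{(1-\varepsilon)n/r}\ge kp/r$.*

In case (i), the classifier keeps one running estimate and uses each new observation to cancel part of its corruption. In case (ii), it then removes the remaining corruption using two blocks of $O(r)$ observations, of which it stores only a fraction $O(1/k)$. The magnitude $M$ then enters only through the word length.

**Corollary 4.1.** *Assume (3) and $K:=\min(M,p^2/S)/\Delta^4\to\infty$. Suppose that either*

*(a) $M\le p^2/S$ and $S\ge C(p+r^2)L$, or*

*(b) $p\ge(4r)^{\sqrt r}$, $S\ge CLp\sqrt r$ and $\log L\ll\log K$.*

*Then, for every fixed $\varepsilon\in(0,1)$,*

$$\Psi(S)\to\tfrac12\ \text{ if }\ n\le(1-\varepsilon)\,r\log K,\qquad\Psi(S)\to0\ \text{ if }\ n\ge(1+\varepsilon)\,r\log K.$$

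For example, take $p=n^2$, $M=n^{3/2}$, $\Delta^4=n\log^2n$ and $\gamma=\Delta^{-2}$. With unrestricted memory, rank $n/4$ can be tolerated. With $Cp\log n$ bits, the minimax risk jumps from $0$ to $1/2$ at rank $(2+o(1))\,n/\log n$.

Some cases remain open. We do not determine the role of the factor $L$, the range $n^2<M<p^2/S$ in Corollary 3.1, or the optimal risk below the memory budgets assumed in Sections 3 and 4. We also do not know whether case (b) extends to $p$ polynomial in $n$.

## Appendix A: Proofs of the lower bounds

In all proofs, $X$ is the $p\times n$ matrix with columns $X_i=\eta_i\tilde Y_i$. Writing $O=AA^\top$ with $A\in\mathbb R^{p\times r}$, we can represent it as

$$X=\theta\mathbf 1^\top+AG+W,$$

where $G\in\mathbb R^{r\times n}$ and $W\in\mathbb R^{p\times n}$ are standard Gaussian, independent of each other and of the labels. The subscript $\le t$ selects the first $t$ columns or entries.

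### A.1. Proof of Theorem 2.1

A known $\theta$ of norm $\Delta$ gives $\Psi(S)\ge\Phi^c(\Delta)$. Moreover, $\min(\Delta,\Delta^2\sqrt{N/p})\le\sqrt2\,\Delta^2/\sqrt{\Delta^2+p/N}$. It is therefore enough to prove

$$\Psi(S)\ge\Phi^c\big(C_\varepsilon\Delta^2\sqrt{N/p}\big)-4e^{-c\gamma p}.\tag{4}$$

Draw $\theta\sim\mathcal N(0,vI_p)$ with $v=2\Delta^2/p$. Independently, take $A=\tau U$ with $U$ standard Gaussian and $\tau^2=M/(9p)$. The pair $(\theta,O)$ belongs to $\Theta$ as soon as

$$\|U\|_\infty\le3\sqrt p,\qquad p/2\le\|\theta\|^2/v\le2p,\qquad\|\pi\theta\|^2/v\le\gamma p/2.$$

Since $\gamma p/2\ge4r$, Lemma 4 and chi-square tail bounds show that this fails with probability at most $4e^{-c\gamma p}$. It remains to bound the Bayes risk.

Condition on $\omega$ and the training labels, so that $Z_i$ is a fixed function of $(Z_{i-1},X_i)$. Let $P_z(\theta)=\mathbb P(Z_n=z\mid\theta)$. Differentiating the Gaussian density of $X$ given $(U,G)$ yields

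$$\nabla P_z(\theta)=\mathbf E\big[\mathbb 1\{Z_n=z\}\,W\mathbf 1\mid\theta\big].$$

From now on $\theta$ is fixed. Let $u$ be the unit vector in the direction of $\nabla P_{Z_n}(\theta)$, or zero if this gradient vanishes. Then $u$ is a function of $Z_n$, and

$$\sum_z\|\nabla P_z(\theta)\|=\mathbf E\langle u,W\mathbf 1\rangle\le\sqrt{np}.$$

As $\sqrt p/\tau=3p/\sqrt M$, Lemma 3 gives (4) once we also show that

$$\mathbf E\langle u,W\mathbf 1\rangle\le C_\varepsilon\, e^{(1+\varepsilon)n/(2r)}\big(\sqrt p/\tau+\sqrt S\big).\tag{5}$$

Let $\delta\le1/8$ be small, depending on $\varepsilon$ only. Put $m=\lfloor\delta^2r\rfloor$ and $k=\lfloor\delta^2m\rfloor$, which is positive for $r\ge C_\varepsilon$. By appending fewer than $m$ observations that the classifier ignores, we may assume $n=Tm$ for an integer $T$. This only changes the constant in (5). Define

$$a=\mathbf E[W^\top u\mid G]\in\mathbb R^n,\qquad\xi_t=G_{\le t}\,a_{\le t}\in\mathbb R^r.$$

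The left side of (5) equals $\mathbf E\,\mathbf 1^\top a$. We proceed in four steps.

**The path ends near the origin.** Let $U_j$ and $W_j$ denote here the $j$th rows of $U$ and $W$, written as columns. Given $G$, the jointly Gaussian vectors $U_j-\tau GW_j$ and $\tau G^\top U_j+W_j$ have cross-covariance $\tau G-\tau G=0$. Hence, given $G$, the centered matrix $U^\top-\tau GW^\top$ is independent of $X$, and so of $u$. It follows that $\tau Ga=\mathbf E[U^\top u\mid G]$. Since $\mathbf E\|Ux\|\le\sqrt p$ for every unit vector $x$,

$$\|\xi_n\|\le\sqrt p/\tau.\tag{6}$$

**The path stays near a subspace determined by the past.** Let $H_t=\mathbf E[W_{\le t}\mid Z_t,U,G_{\le t}]$. Lemma 2, applied conditionally on $(U,G_{\le t})$, gives

$$\mathbf E\big[\|H_t\|_F^2\mid G_{\le t}\big]\le2S.$$

The pair $(G_{>t},W_{>t})$ is independent of $(U,G_{\le t},W_{\le t})$. Therefore $H_t$ is also the conditional mean of $W_{\le t}$ given $(Z_t,U,G,W_{>t})$. Because the classifier makes one pass, these variables determine $u$. Thus

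$$a_{\le t}=\mathbf E[H_t^\top u\mid G].$$

Taking $t=n$ shows that $\|a\|\le\sqrt{2S}$. For general $t$ and all $x\in\mathbb R^r$, the Cauchy–Schwarz inequality gives

$$\langle x,\xi_t\rangle^2\le x^\top Q_tx,\qquad Q_t:=G_{\le t}\,\mathbf E[H_t^\top H_t\mid G_{\le t}]\,G_{\le t}^\top.$$

We have $\operatorname{Tr}Q_t\le2S\|G\|_\infty^2$. Let $F_t$ be spanned by $k$ leading eigenvectors of $Q_t$, with $Q_0=0$. This subspace depends only on $G_{\le t}$. On its orthogonal complement, $Q_t$ has norm at most $\operatorname{Tr}Q_t/k$. Hence

$$\operatorname{dist}(\xi_t,F_t)\le\rho:=\|G\|_\infty\sqrt{2S/k}.\tag{7}$$

**The path returns slowly.** For $t=0,m,\dots,n-m$, let $B_t$ consist of columns $t+1,\dots,t+m$ of $G$. It is independent of $F_t$. By Lemma 4, there is an event $\mathcal A$ of probability at least $1-2Te^{-\delta^2m/2}$ on which, for all these $t$,

$$s_{\min}(B_t)\ge(1-2\delta)\sqrt r,\qquad\|B_t^\top x\|\le(1+2\delta)\sqrt m\,\|x\|\quad\text{for all }x\in F_t.$$

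On $\mathcal A$, the projection of any $x\in F_t$ onto the range of $B_t$ has norm at most $\beta\|x\|$, where

$$\beta=\frac{1+2\delta}{1-2\delta}\sqrt{m/r}.$$

The increment $\xi_{t+m}-\xi_t$ lies in that range. Projecting onto its orthogonal complement and using (7) twice, we get

$$\|\xi_{t+m}\|\ge\sqrt{1-\beta^2}\,\|\xi_t\|-2\rho.$$

Choose $\delta$ so small that $(1-\beta^2)^{-1}\le e^{(1+\varepsilon/2)m/r}$. Iterating backwards from (6) gives

$$\max_{0\le j\le T}\|\xi_{jm}\|\le e^{(1+\varepsilon/2)n/(2r)}\big(\sqrt p/\tau+2T\rho\big).\tag{8}$$

**The weights are small.** Let $a_{(t)}$ be the block of $a$ corresponding to $B_t$, so that $B_ta_{(t)}=\xi_{t+m}-\xi_t$. On $\mathcal A$,

$$|\mathbf 1^\top a_{(t)}|\le\frac{\sqrt m\,\|\xi_{t+m}-\xi_t\|}{(1-2\delta)\sqrt r}\le\max_j\|\xi_{jm}\|.$$

So $\mathbf 1^\top a$ is at most $T$ times the right side of (8). Also,

$$\mathbf E\rho\le(\sqrt r+\sqrt n)\sqrt{2S/k}\le C_\varepsilon\sqrt{TS}.$$

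Outside $\mathcal A$ we use $\mathbf 1^\top a\le\sqrt{2nS}$. This contributes at most $2Te^{-\delta^2m/2}\sqrt{2TmS}\le C_\varepsilon T^{3/2}\sqrt S$. Altogether,

$$\mathbf E\,\mathbf 1^\top a\le C_\varepsilon T^{5/2}e^{(1+\varepsilon/2)n/(2r)}\big(\sqrt p/\tau+\sqrt S\big).$$

Finally $T\le2n/(\delta^2r)$, so $T^{5/2}\le C_\varepsilon e^{\varepsilon n/(4r)}$. This proves (5). ∎

### A.2. Proof of Corollary 2.1

Put $s=n\Delta^4/p$. The assumptions give $1\ll s\le n\ll p$. Both (2) and the remainder in (4) are then at most $C'e^{-c's}$ for fixed $c',C'>0$. Inequality (4) with $\varepsilon=1$ gives $\Phi^c(C\sqrt{sN/n})\le2C'e^{-c's}$, and hence $N=\Omega(n)$. Since $N\le C(p/M+S/p)$ and $p/M\ll n$, we conclude that $S=\Omega(np)$. ∎

## Appendix B: Proofs of the upper bounds

The rule $\operatorname{sign}\langle y,\cdot\rangle$ has risk $\Phi^c(\langle\theta,y\rangle/\|y\|)$. Real numbers are stored as in Lemma 5 and are rounded again only when they change. If the memory overflows, the classifier answers arbitrarily.

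### B.1. Proof of Theorem 3.1

(i) Write $\vartheta=R\theta$. By Lemma 5,

$$V=\vartheta\mathbf 1^\top+RAG+\Xi,$$

where $\Xi$ is independent of $(R,G)$ and has i.i.d. centered sub-Gaussian entries of variance $\sigma^2$. Let $\Pi$ project onto the span of $\vartheta$ and the range of $RA$. With probability at least $1-Ce^{-cn}$, the following hold.

- For $x$ in the span of $\theta$ and the range of $A$, we have $0.99\|x\|\le\sqrt{p/q}\,\|Rx\|\le1.01\|x\|$. This follows from Lemma 4.
- We have $\|G\|_\infty\le C\sqrt n$, and the projection $w$ of $\mathbf 1$ onto $\ker G$ satisfies $\|w\|^2\ge n/2$. This also follows from Lemma 4, since $\ker G$ is a uniformly random subspace of dimension at least $3n/4$.
- We have $\|\Xi^\top\Xi-\sigma^2qI_n\|_\infty\le C\sqrt{qn}$, by the covariance estimate [20, Theorem 4.6.1].
- We have $\|\Pi\Xi\|_\infty\le C\sqrt n$, by a union bound over $1/4$-nets in dimensions $n$ and $\operatorname{rank}\Pi\le r+1$.

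We work on this event. It gives $\|V\|_F^2\le nq\,e^{CL}$, so $CnqL$ bits suffice.

Decompose $\vartheta=\vartheta_0+\vartheta_1$, with $\vartheta_1$ in the range of $RA$ and $\vartheta_0$ orthogonal to it. The first property and $\gamma\le1/5$ imply

$$\|\vartheta\|^2\ge0.98\,\Delta^2q/p,\qquad\|\vartheta_0\|^2\ge\tfrac34\|\vartheta\|^2,\qquad\|\vartheta_1\|\le\tfrac12\|\vartheta\|.$$

We may assume that $(q/p)\Delta^4/(\Delta^2+p/n)$ exceeds a large constant, since otherwise there is nothing to prove. Then $\|\vartheta\|^2\ge C_1\sqrt{q/n}\ge C_1$, with $C_1$ as large as we wish.

For feasible $a$, put $s(a)=\vartheta+RAGa$. The last two properties give

$$\Big|\,\|Va\|^2-\sigma^2q\|a\|^2-\|s(a)\|^2\Big|\le C\|s(a)\|+C\sqrt{q/n}.$$

The vector $a^*=w/\|w\|^2$ is feasible and satisfies $s(a^*)=\vartheta$. Comparing $\hat a$ with $a^*$ shows that $\|s(\hat a)\|^2\le\frac74\|\vartheta\|^2$ when $C_1$ is large.

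Now $s(\hat a)=\vartheta_0+s_1$ with $s_1$ in the range of $RA$, so $\|s_1\|\le\|\vartheta\|$. Consequently

$$\langle\vartheta,V\hat a\rangle\ge\|\vartheta_0\|^2-\|\vartheta_1\|\|s_1\|-C\|\vartheta\|\ge\|\vartheta\|^2/8,\qquad\|V\hat a\|^2\le C\big(\|\vartheta\|^2+q/n\big).$$

The risk is thus at most $\exp\big(-c\|\vartheta\|^4/(\|\vartheta\|^2+q/n)\big)$, which proves (i).

(ii) Store the running sum of the $X_i$. The resulting average is $y=V\mathbf 1/n$, with $V$ as above for $R=I_p$. With probability at least $1-Ce^{-cn}$, we have $\|G\|_\infty\le C\sqrt n$ and $\|\Xi\|_\infty\le C\sqrt p$. All partial sums then fit in $CpL$ bits, and $\|y\|^2\le C(\Delta^2+M+p/n)$.

The variable $\langle\theta,y\rangle-\|\theta\|^2$ is centered and sub-Gaussian with variance proxy $C(1+M)\|\theta\|^2/n$. So $\langle\theta,y\rangle\ge\|\theta\|^2/2$ except with probability $\exp(-cn\Delta^2/(1+M))$. The claim follows. ∎

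### B.2. Proof of Corollary 3.1

When $r=\Omega(n)$, we have $p/N=\Omega\big(p/n+\min(M,p^2/S)\big)$. Necessity follows from (4).

For sufficiency, use averaging when the minimum equals $M+M^2/n^2$. Otherwise use $\hat\eta_q$ with $q=\min(p,\lfloor S/(CnL)\rfloor)$. With $\alpha=q/p$, the assumption gives $\alpha n\Delta^4/p\to\infty$. Then $(\alpha\Delta^2)^2=(q/n)\,\alpha n\Delta^4/p$ also tends to infinity. Hence the exponent in Theorem 3.1(i) diverges. ∎

### B.3. Proof of Theorem 4.1

Fix any sequence of pairs in $\Theta$. In this proof constants may depend on $\varepsilon$, except in the memory bounds. Call a random vector $x$ *negligible* if

$$\|x\|=o_P(\Delta^2)\quad\text{and}\quad\langle\theta,x\rangle=o_P(\Delta^2).$$

It suffices to compute $y$ such that $y-\theta$ is negligible. Indeed, $\langle\theta,y\rangle/\|y\|$ then tends to infinity in probability.

Rounding errors are handled by the following observation. Consider a sum of $O(n^2)$ terms $\lambda Pe$, where $e$ is the rounding error of an array of $O(pr)$ numbers, $P$ is a linear contraction independent of $e$, and the largest scalar $|\lambda|$ is $O_P(1)$. Such a sum is negligible, because $\|Pe\|\le Ch\sqrt{pr}$, $\mathbf E\langle\theta,Pe\rangle^2\le h^2\|\theta\|^2$ and $h\le n^{-10}$.

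**A sketch controls the corruption.** Apply one uniformly random rotation to all observations, including the test point, and keep the notation $\theta,A,X$. Put $\delta=\varepsilon/10$ and $d=\lceil(1+\delta)r\rceil$. A prime denotes the first $d$ rows of a vector or matrix, which we call its sketch. Let $\theta_0=\theta-\pi\theta$, and note that $\|\pi\theta\|\le2$ by (3).

By Lemma 4, with probability tending to one, $\|x'\|$ is within constant factors of $\sqrt{r/p}\,\|x\|$ for all $x$ in the range of $A$, and

$$\|\theta'\|^2\le Cr/n,\quad\|W\|_\infty\le C\sqrt p,\quad\|W'\|_\infty\le C\sqrt n,\quad\|W^\top\theta_0\|\le C\Delta\sqrt n.$$

For any $a\in\mathbb R^n$, we have $(AGa)'=(Xa)'-\theta'\mathbf 1^\top a-W'a$. This bounds $\|AGa\|$. Since $|\mathbf 1^\top a|\le\sqrt n\|a\|$ and $A^\top\theta_0=0$, we obtain, simultaneously for all $a$,

$$\|Xa\|\le C\sqrt{p/r}\,\big(\|(Xa)'\|+\sqrt n\|a\|\big),\tag{9}$$

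$$\big|\langle\theta,Xa\rangle-\|\theta_0\|^2\,\mathbf 1^\top a\big|\le C\Delta\sqrt n\|a\|+2\|Xa\|.\tag{10}$$

By (3), $Xa-\theta$ is therefore negligible whenever

$$\|a\|=O_P(n^{-1/2}),\qquad\mathbf 1^\top a=1+o_P(1),\qquad\sqrt{p/r}\,\|(Xa)'\|=o_P(\Delta^2).\tag{11}$$

**The Kaczmarz iteration.** From the first $n_0=\lceil\delta n\rceil$ observations, accumulate their mean $y_{n_0}$ and the symmetric matrix $\hat\Gamma=n_0^{-1}\sum_{t\le n_0}X_t'X_t'^\top$. Given the rotation, $\Gamma=\mathbf EX_t'X_t'^\top$ satisfies $I\preceq\Gamma\preceq C(1+Mr/p)I$.

The vector $\Gamma^{-1/2}X_t'$ is Gaussian with a mean $\mu$ of norm $o(1)$ and covariance $I-\mu\mu^\top$. As $n_0\gg d$, Lemma 4 gives $\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|_\infty=o_P(1)$. Rounding changes $\hat\Gamma$ by at most $ndh$ in norm and does not affect this. We may thus assume that $\Lambda=\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}$ has spectrum in $[1-\delta,1+\delta]$.

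Let $D=(1+\delta)(d+2)$. For $n_0<t\le n-4d$, update

$$y_t=y_{t-1}+a_tX_t,\qquad a_t=-\langle g_t,z_{t-1}\rangle/D,$$

where $g_t=\hat\Gamma^{-1/2}X_t'$ and $z_t=\hat\Gamma^{-1/2}y_t'$.

Condition on the first phase. Each $g_t$ is Gaussian with second moment matrix $\Lambda$ and some mean $\nu$. The fourth moment formula gives

$$\mathbf E\,\|g_t\|^2g_tg_t^\top=(\operatorname{Tr}\Lambda)\Lambda+2\Lambda^2-2\|\nu\|^2\nu\nu^\top\preceq D\Lambda.$$

Before rounding, therefore,

$$\mathbf E\big[\|z_t\|^2\mid z_{t-1}\big]\le\|z_{t-1}\|^2-\frac{z_{t-1}^\top\Lambda z_{t-1}}D\le\Big(1-\frac{1-\delta}D\Big)\|z_{t-1}\|^2.$$

Each rounding moves $z_t$ by at most $2h\sqrt d$. By Minkowski's inequality,

$$\big(\mathbf E\|z_t\|^2\big)^{1/2}\le e^{-(1-\delta)(t-n_0)/(2D)}\|z_{n_0}\|+2nh\sqrt d.\tag{12}$$

Here $\|z_{n_0}\|^2=O_P(\|\theta'\|^2+d/n_0)=O_P(r/n)$. We also have $\mathbf Ea_t^2\le2\,\mathbf E\|z_{t-1}\|^2/D^2$. Summing the geometric series in (12) gives

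$$\sum_{t>n_0}a_t^2=O_P(1/n),\qquad\sum_{t>n_0}|a_t|=O_P\big(\sqrt{r/n}\big)=o_P(1).$$

Set $a_t=1/n_0$ for $t\le n_0$ and $a_t=0$ for $t>n-4d$. The first two conditions of (11) then hold. The final iterate $y$ differs from $Xa$ by a negligible rounding term, whose sketch has norm $o(1)$. Since $(1-\delta)^2/(1+\delta)^2>1-\varepsilon/2$, inequality (12) shows that the final value $z$ satisfies

$$\|z\|^2=O_P(\beta),\qquad\beta:=e^{-(1-\varepsilon/2)n/r}+h.$$

**Case (i).** We have $(p/r)\|y'\|^2=O_P\big((p/r+M)\beta\big)$. The assumption and $Mh\le p/n$ give

$$M\beta\le\Delta^4e^{-\varepsilon n/(2r)}+p/n=o(\Delta^4).$$

So (11) holds and $y-\theta$ is negligible. The classifier stores $O(p+r^2)$ numbers. With probability tending to one, their mean square is at most $e^{CL}$ at all times, so $C(p+r^2)L$ bits suffice.

**Case (ii): the ideal correction.** Put $m=2d\le4r$. Split the last $4d$ observations into two $p\times m$ blocks $X^{(1)},X^{(2)}$, and store their sketches. Let $H_j$ be $\hat\Gamma^{-1/2}$ times the stored sketch of $X^{(j)}$. By Lemma 4, all $d$ singular values of $H_j$ are of order $\sqrt r$ with probability tending to one. Using pseudo-inverses, define

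$$b=H_1^+z,\qquad B=H_2^+H_1,\qquad F=X^{(1)}-X^{(2)}B.$$

Then $\|b\|^2=O_P(\beta/r)$ and $\|B\|_\infty=O_P(1)$. The sketches of $y-X^{(1)}b$ and of $F$ vanish, up to rounding errors of norm $o_P(1)$. As $\beta n/r\to0$, criterion (11) shows that $y-X^{(1)}b-\theta$ is negligible.

For a unit vector $w$, we have $Fw=Xa$ with $\|a\|\le1+\|B\|_\infty$. So (9) and (10) give

$$\|F\|_\infty^2=O_P(pn/r),\qquad\|F^\top\theta\|=O_P(\sqrt n\,\Delta^2).\tag{13}$$

The difficulty is that $b$ becomes known only after $X^{(1)}$ has passed, and $X^{(1)}$ does not fit in memory.

**Case (ii): computing the correction.** We use the operators $\mathsf e_i$ and $\iota_b$ of Lemma 1. Since $p\ge\binom mk$, a direct sum of copies of $\bigwedge^k\mathbb R^m$ has dimension $\bar p\in[p,2p]$. The operators act on each copy. Let $J$ be an independent, uniformly random isometry from $\mathbb R^p$ into this sum.

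During the first block, accumulate

$$s=\sum_{i=1}^m\mathsf e_iJX_i^{(1)}.$$

This takes $\bar p(m-k)/(k+1)$ numbers. During the second block $b$ is known, and we store all the vectors $\iota_bJX_j^{(2)}$. This takes $m\bar pk/(m-k+1)$ numbers.

Since $k\le\sqrt r$ and $p\ge rk$, the total, including $y$, $\hat\Gamma$ and the sketches, is $O(pr/k)$ numbers. Their mean square is again at most $e^{CL}$ with probability tending to one, so $CLpr/k$ bits suffice.

At the end $B$ is known, and the stored vectors determine

$$\hat y=y-J^\top\Big(\iota_bs+\sum_{i,j}B_{ji}\,\mathsf e_i\,\iota_bJX^{(2)}_j\Big).$$

Their rounding errors contribute a negligible term, by the observation at the start of the proof. Apart from this term, Lemma 1(a) gives

$$\hat y=y-X^{(1)}b+\zeta,\qquad\zeta=\sum_{i=1}^mJ^\top\mathsf e_i\iota_bJF_i.$$

It remains to show that $\zeta$ is negligible. The triple $(\theta,b,F)$ is independent of $J$. By Lemma 1, $\sum_i\|\mathsf e_i\iota_b\|_F^2\le\bar pk\|b\|^2$. Lemma 6 and (13) then give $\|\zeta\|^2=O_P(\kappa)$, where

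$$\kappa:=\frac{kp}r\cdot\frac nr\,\beta\le\Delta^4\,\frac nr\,e^{-\varepsilon n/(2r)}+\frac pr=o(\Delta^4).$$

Next write $F=\theta\lambda^\top+F^\perp$ with $\lambda=F^\top\theta/\|\theta\|^2$. By Lemma 1(b) and (13), the first part contributes to $|\langle\theta,\zeta\rangle|$ at most

$$\|F^\top\theta\|\,\|b\|=O_P\big(\Delta^2\sqrt{\beta n/r}\big)=o_P(\Delta^2).$$

By Lemma 6, the second part contributes $O_P(\Delta\sqrt{\kappa/p})=o_P(\Delta^2)$. Hence $\hat y-\theta$ is negligible. ∎

### B.4. Proof of Corollary 4.1

If $n\le(1-\varepsilon)r\log K$, then $\Delta^4N/p\le2K^{-\varepsilon^2}\to0$. Also $\gamma p\ge8r\to\infty$. So (4) gives $\Psi(S)\ge1/2-o(1)$, and a constant answer has risk $1/2$.

Now let $n\ge(1+\varepsilon)r\log K$. We apply Theorem 4.1 with $\varepsilon/4$ in place of $\varepsilon$, noting that $e^{(1-\varepsilon/4)n/r}\ge K^{1+\varepsilon/2}$. If $M\le p^2/S$, case (i) applies under either hypothesis.

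Otherwise (b) holds. Take $k=\lceil CLpr/S\rceil$, with the constant of Theorem 4.1. Then $k\le\sqrt r$ if the constant in (b) is large enough. Since $pr/S=K\Delta^4r/p\to\infty$, we have

$$kp/r\le2CLK\Delta^4\le K^{1+\varepsilon/2}\Delta^4$$

for large $n$. So case (ii) applies. ∎

## Appendix C: Auxiliary results (Algebra)

The space $\bigwedge^k\mathbb R^m$ has an orthonormal basis $[I]$ indexed by the $k$-subsets of $\{1,\dots,m\}$. On the direct sum of these spaces over $k$, define

$$\mathsf e_i[I]=(-1)^{|\{j\in I:\,j<i\}|}\,[I\cup\{i\}]\ \text{ if }i\notin I,\qquad\mathsf e_i[I]=0\ \text{ if }i\in I.$$

For $b\in\mathbb R^m$, let $\iota_b=\sum_jb_j\mathsf e_j^\top$. Thus $\mathsf e_i$ raises the degree $k$ by one and $\iota_b$ lowers it by one. The following facts are classical.

**Lemma 1.** *(a) $\iota_b\mathsf e_i+\mathsf e_i\iota_b=b_i\,\mathrm{Id}$.*

*(b) $\|\sum_i\lambda_i\mathsf e_i\|_\infty\le\|\lambda\|$ and $\|\iota_b\|_\infty\le\|b\|$.*

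*(c) The restriction of $\iota_b$ to degree $k$ has squared Frobenius norm $\binom mk\frac km\|b\|^2$.*

*Proof.* On basis vectors one checks that $\mathsf e_j^\top\mathsf e_i+\mathsf e_i\mathsf e_j^\top=\mathbb 1\{i=j\}\,\mathrm{Id}$. For $i=j$ exactly one of the two terms is nonzero, and for $i\ne j$ they cancel. This gives (a). It also gives $\iota_b\iota_b^\top+\iota_b^\top\iota_b=\|b\|^2\,\mathrm{Id}$, which implies (b). For (c), sum $\|\iota_b[I]\|^2=\sum_{j\in I}b_j^2$ over $I$. ∎

## Appendix D: Auxiliary results (Probability)

**Lemma 2** (cf. [1]). *If $W$ is a standard Gaussian vector and $Z$ takes at most $2^S$ values, then $\mathbf E\|\mathbf E[W\mid Z]\|^2\le2S$.*

*Proof.* Let $\mu=\mathbf E[W\mid Z=z]$. By Jensen's inequality,

$$e^{\|\mu\|^2}\le\mathbf E\big[e^{\langle\mu,W\rangle}\mid Z=z\big]\le e^{\|\mu\|^2/2}/\,\mathbb P(Z=z).$$

So $\|\mu\|^2\le2\log(1/\mathbb P(Z=z))$. Averaging over $z$ gives twice the entropy of $Z$, which is at most $2S\log2$. ∎

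**Lemma 3.** *Let $\theta\sim\mathcal N(0,vI_p)$, and let $Z$ take finitely many values, with $(\theta,Z)$ independent of $(\eta_{n+1},W_{n+1})$. Suppose that the functions $P_z(\theta)=\mathbb P(Z=z\mid\theta)$ are smooth and that $\sum_z\|\nabla P_z(\theta)\|\le F$ for all $\theta$. Then every rule $f(Z,Y_{n+1})$ errs with probability at least $\Phi^c(vF)$.*

*Proof.* Given $\theta$, the error of $f(z,\cdot)$ is $R_z(\theta)=\mathbf E\,k_z(\theta+W_{n+1})$, where

$$k_z(y)=\tfrac12\mathbb 1\{f(z,y)=-1\}+\tfrac12\mathbb 1\{f(z,-y)=1\}.$$

As $k_z(y)+k_z(-y)=1$, we have $0<R_z<1$, and $\psi_z=-\Phi^{-1}(R_z)$ is odd. The Neyman–Pearson lemma, applied to the randomized test $k_z$, gives

$$R_z(\theta_1)\le\Phi\big(\Phi^{-1}(R_z(\theta_2))+\|\theta_1-\theta_2\|\big).$$

So $\psi_z$ is $1$-Lipschitz. The probability of a correct answer is $\mathbf E\,\Phi(\psi_Z(\theta))$.

Let $\kappa=vF$ and $\chi(x)=\int_0^x\min(\varphi(t),\varphi(\kappa))\,dt$. For every real $x$,

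$$\Phi(x)-\chi(x)=\frac12+\int_0^x(\varphi(t)-\varphi(\kappa))_+\,dt\le\Phi(\kappa)-\kappa\varphi(\kappa).\tag{14}$$

The function $g_z=\chi\circ\psi_z$ is odd, hence centered, and it is $\varphi(\kappa)$-Lipschitz. With $\bar\theta$ an independent copy of $\theta$, the Gaussian covariance identity for Lipschitz functions [10] reads

$$\operatorname{Cov}\big(P_z(\theta),g_z(\theta)\big)=v\int_0^1\mathbf E\big\langle\nabla P_z(\theta),\nabla g_z\big(t\theta+\sqrt{1-t^2}\,\bar\theta\big)\big\rangle\,dt.$$

Summing over $z$ gives $\mathbf E\,\chi(\psi_Z(\theta))\le vF\varphi(\kappa)=\kappa\varphi(\kappa)$. Together with (14), this yields $\mathbf E\,\Phi(\psi_Z(\theta))\le\Phi(\kappa)$. ∎

**Lemma 4.** *(a) For a standard Gaussian $q\times\ell$ matrix $G$ with $q\ge\ell$, each of the bounds $\|G\|_\infty\le\sqrt q+\sqrt\ell+t$ and $s_{\min}(G)\ge\sqrt q-\sqrt\ell-t$ fails with probability at most $e^{-t^2/2}$. Moreover, $\mathbf E\|G\|_\infty\le\sqrt q+\sqrt\ell$.*

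*(b) Let $R$ be a uniformly random $q\times p$ matrix with orthonormal rows. Fix a subspace of dimension $\ell$, and let $s=\sqrt\ell+t<\sqrt q$. With probability at least $1-4e^{-t^2/2}$, all unit vectors $x$ of this subspace satisfy*

$$\frac{\sqrt q-s}{\sqrt p+s}\le\|Rx\|\le\frac{\sqrt q+s}{\sqrt p-s}.$$

*Proof.* Part (a) is [7, Theorem II.13]. For (b), rotation invariance lets us take $R$ to select the first $q$ coordinates, and the subspace to be the range of a standard Gaussian $p\times\ell$ matrix. Apply (a) to this matrix and to its first $q$ rows. ∎

**Lemma 5** (cf. [9]). *Let $h=e^{-10L}$. Real numbers can be stored so that the successive rounding errors are i.i.d. uniform on $[-h/2,h/2]$ and independent of the data and of the random matrices used by the classifier. An array of $D$ numbers with mean square at most $e^{CL}$ takes $O(DL)$ bits.*

*Proof.* To store $x$, take a fresh variable $w$ from the seed, uniform on $[-h/2,h/2]$, and keep the integer $j$ nearest to $(x+w)/h$. Read it back as $hj-w$. Given the data, the random matrices and all earlier variables $w$, the error $hj-w-x$ is uniform on $[-h/2,h/2]$. This proves the first claim. A prefix code writes $j$ in $C\log(2+j^2)$ bits, and the second claim follows from concavity of the logarithm. ∎

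**Lemma 6.** *Let $J$ be a uniformly random isometry from $\mathbb R^p$ into $\mathbb R^{\bar p}$. Fix $\bar p\times\bar p$ matrices $T_1,\dots,T_m$ and a matrix $F\in\mathbb R^{p\times m}$ with columns $F_i$. Put*

$$\zeta=\sum_iJ^\top T_iJF_i,\qquad s^2=\|F\|_\infty^2\sum_i\|T_i\|_F^2/\bar p.$$

*Then $\mathbf E\|\zeta\|^2\le s^2$. If $F^\top\theta=0$, then also $\mathbf E\langle\theta,\zeta\rangle^2\le s^2\|\theta\|^2/(\bar p-1)$.*

*Proof.* We have $\mathbf E[JF_i(JF_j)^\top]=\langle F_i,F_j\rangle I/\bar p$. Since $\operatorname{Tr}(PQ)\le\|P\|_\infty\operatorname{Tr}Q$ for positive semidefinite $P$ and $Q$,

$$\mathbf E\|\zeta\|^2\le\sum_{i,j}\langle F_i,F_j\rangle\operatorname{Tr}(T_i^\top T_j)/\bar p\le s^2.$$

If $F^\top\theta=0$, then $\mathbf E[JF_i(JF_j)^\top\mid J\theta]=\langle F_i,F_j\rangle\,\Pi/(\bar p-1)$, where $\Pi$ projects onto the orthogonal complement of $J\theta$. The same trace inequality gives

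$$\mathbf E\big[\langle\theta,\zeta\rangle^2\mid J\theta\big]\le\frac{\|F\|_\infty^2}{\bar p-1}\sum_i\|T_i^\top J\theta\|^2.$$

Taking expectations completes the proof. ∎
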